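# RMSprop and Adam without smoothness: the phase transition in β₂ on tame problems

Claude

*Autonomous unpublished manuscript*

## Abstract

RMSprop and Adam are run with constant coefficients $(\beta_1,\beta_2)$ on networks that are not differentiable, while the theory of the threshold on $\beta_2$ assumes smoothness. We develop this theory for finite sums of locally Lipschitz tame functions, a class that contains ReLU networks differentiated by backpropagation.

Let $\beta_1\le\beta_2$ and $\epsilon>0$, and let the step sizes decrease to zero with infinite sum. For shuffled runs that stay in a given compact set, we prove that all late iterates lie in any prescribed neighborhood of the critical set once $\beta_2$ exceeds a threshold. The threshold does not depend on $\beta_1$, $\epsilon$, the step sizes or the shuffling. Under a nonsmooth strong growth condition, which covers piecewise linear problems, a fixed $\beta_2<1$ gives convergence to the critical set itself. For coercive objectives and large $\beta_2$, a small initial step size guarantees boundedness.

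Conversely, when $\beta_2$ is too small, *full-batch* RMSprop diverges on a convex piecewise linear function of three variables. Kinks therefore produce a phase transition without any sampling noise. Our main tool is a discrete chain rule for tame functions whose accuracy is uniform over all paths and scales.

## 1 Introduction

Reddi et al. (2018) showed that RMSprop (Tieleman & Hinton, 2012) and Adam (Kingma & Ba, 2015) can fail on simple convex problems. Shi et al. (2021) explained how this is compatible with practice. On a fixed smooth problem satisfying a growth condition, shuffled RMSprop reaches a small-gradient region once $\beta_2$ exceeds a problem-dependent threshold. Under strong growth its best gradient tends to zero. With full batches, every $\beta_2$ works.

This explanation needs the gradient to change little when the iterate moves little. The ResNet on which Shi et al. observed the threshold lacks that property, because its gradient jumps whenever a ReLU switches. The jumps matter. Consider the convex function

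$$f(x)=3\max\{x_1,x_2,x_3\}-S(x)+\varphi(S(x)),\qquad S(x)=x_1+x_2+x_3, \tag{1}$$

with $\varphi(S)=\mu|S|$ and $\mu>0$ small. The largest coordinate has partial derivative close to $2$, and the other two have partial derivatives close to $-1$. As the coordinates take turns being largest, each sees a sequence like the one in the counter-example of Reddi et al. We will show that full-batch RMSprop diverges to infinity on (1) when $1-\beta_2\ge300\mu$ and $\epsilon\le1$. This raises the following question:

> *Does a large constant $\beta_2$ still make RMSprop and Adam converge when the problem is nonsmooth and nonconvex?*

We work in the standard model of nonsmooth deep learning (Davis et al., 2020; Bolte & Pauwels, 2021).

**Assumption 1.1.** *We have $f=\sum_{j=0}^{n-1}f_j$, where each $f_j:\mathbb R^d\to\mathbb R$ is locally Lipschitz and comes with a set-valued map $D_j$ such that:*

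1. *$D_j$ is a conservative field for $f_j$. That is, it is locally bounded, has nonempty values and a closed graph, and along every absolutely continuous curve $y$, for almost every $\tau$,*
$$\tfrac{d}{d\tau}f_j(y(\tau))=\langle g,\dot y(\tau)\rangle\quad\text{for all }g\in D_j(y(\tau)). \tag{2}$$
2. *All $f_j$ and $D_j$ are tame, meaning definable in a common o-minimal structure on the real field.*

The Clarke subdifferential of a tame $f_j$ is a valid $D_j$. Networks built from ReLU, max-pooling, sigmoid, softmax and cross-entropy are tame (Wilkie, 1996). For such networks, backpropagation returns an element of a valid $D_j$ (Bolte & Pauwels, 2021).

### 1.1 Main Contributions

- We prove that bounded runs of Adam with constant $\beta_1\le\beta_2$, any $\epsilon>0$ and diminishing non-summable steps converge to a region. On a given compact set, this region shrinks to the critical set as $\beta_2\to1$. The result concerns the last iterate. For $\epsilon=0$ we prove a best-iterate bound under bounded gradients.
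- In the same setting, we prove exact convergence to the critical set for a fixed $\beta_2<1$ under a nonsmooth strong growth condition. Piecewise linear problems satisfy this condition even when they are not realizable.
- We prove a full-batch phase transition on (1). We also show that neither the growth condition nor tameness can be dropped from the results that we test them against (Theorem 4.1(c) and Proposition 4.1).
- We prove a quantitative chain rule for arbitrary sequences of points under Assumption 1.1. It does not refer to any algorithm.

## 2 Preliminaries

Norms are Euclidean unless marked otherwise, and $B(x,r)$ is a closed ball. Products, quotients and roots of vectors are taken component-wise.

**Algorithm 1 (Adam).** Choose $x_1$, $m_0=0$, $v_0\ge0$ and $\epsilon\ge0$ with $\sqrt{v_0}+\epsilon>0$. For $t=1,2,\dots$, choose an index $j_t$ and any $g_t\in D_{j_t}(x_t)$, and set

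$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad x_{t+1}=x_t-\eta_t\frac{m_t}{\sqrt{v_t}+\epsilon}.$$

RMSprop is the case $\beta_1=0$, and the full-batch method is the case $n=1$. Like Shi et al., we omit the bias correction step. Throughout the paper,

$$0\le\beta_1\le\beta_2<1,\qquad\beta_2>0,\qquad \eta_t>0\text{ is nonincreasing},\qquad\textstyle\sum_t\eta_t=\infty.$$

The order is *shuffled* if each epoch of $n$ steps is a permutation of the indices. The permutations may be random, fixed or adversarial.

For a set $U\subset\mathbb R^d$, define its slope and its gradient size by

$$s(U)=\operatorname{dist}\Big(0,\sum_j\operatorname{conv}D_j(U)\Big),\qquad G(U)=\max_j\sup_{g\in D_j(U)}\|g\|.$$

We write $s(x)$ and $G(x)$ when $U=\{x\}$. By Assumption 1.1, $s(B(x,r))\uparrow s(x)$ and $G(B(x,r))\downarrow G(x)$ as $r\downarrow0$. Hence the sets

$$Z_\rho=\{x:s(x)\le\rho\,G(x)\},\qquad\rho\ge0,$$

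are closed, and they decrease to the *critical set* $Z_0=\{s=0\}$ as $\rho\downarrow0$. This is the notion of criticality used for SGD with backpropagation. It is Clarke criticality if $D_j=\partial f_j$ and either $n=1$ or all $f_j$ are Clarke regular.

### 2.1 Related Work

Zhang et al. (2022; 2026) extended the threshold theory of Shi et al. to Adam. Wang et al. (2024) relaxed smoothness to $(L_0,L_1)$-smoothness. These works require locally Lipschitz gradients. Without smoothness, Karimireddy et al. (2019) showed that sign descent, the case $\beta_1=\beta_2=\epsilon=0$, can fail on a convex function.

For SGD on tame functions, convergence of bounded runs was proved by Davis et al. (2020) and Bolte & Pauwels (2021), using differential inclusions (Benaïm et al., 2005). Xiao et al. (2024) carried this method over to Adam-type algorithms. There $1-\beta_1$ and $1-\beta_2$ vanish together with the step size, so constant coefficients are not covered.

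Ahn & Cutkosky (2024) and Liu (2026) analyze Adam on general Lipschitz functions through online-to-nonconvex conversion. They need no tameness and obtain exponents that do not depend on the dimension. Their approach randomizes the steps or the query points, tunes the coefficients to the horizon or target accuracy, and bounds a Goldstein-type stationarity measure in expectation. Our results need no added randomization, describe all late iterates, and give exact convergence at a fixed $\beta_2$ under a growth condition.

Our chain rule borrows the dimension-by-dimension induction of quantitative stratification (Cheeger & Naber, 2013). It is related to the analyses of the subgradient method near strata by Lai & Song (2025) and Chzhen & Schechtman (2026). The passage from local descent to global statements follows level-set arguments of Josz & Lai (2024) and Bolte et al. (2024). We also use the logarithmic bound on normalized gradients from Défossez et al. (2022) and the momentum energy from Barakat & Bianchi (2021).

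## 3 The role of β₂ at a kink

Near a kink, the iterates cross back and forth however small the step size is. The resulting gradient sequence is generated by the algorithm itself. It is not independent, it need not be periodic, and $v_t$ is correlated with it. This correlation is what pushes RMSprop uphill on (1).

A large $\beta_2$ keeps $v_t$ nearly constant over $N\ll1/(1-\beta_2)$ steps. To use this, we must prove descent within $N$ steps, where $N$ stays fixed as $\eta_t\to0$. The differential inclusion method only detects descent over about $1/\eta_t$ steps. We therefore need a chain rule that is equally accurate at every scale.

For a set $U$ and a vector $w$, let

$$\operatorname{osc}(U;w)=\max_j\sup_{g,g'\in D_j(U)}\langle g-g',w\rangle.$$

For bounded $U$ this is a seminorm in $w$, and it is at most $2G(U)\|w\|$. If $U$ is convex, integrating (2) along a segment gives

$$|f_j(y)-f_j(x)-\langle g,y-x\rangle|\le\operatorname{osc}(U;y-x)\qquad\text{for }x,y\in U,\ g\in D_j(U). \tag{3}$$

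Given a sequence of points, a *block* is a set of consecutive steps $I=\{t,\dots,t'-1\}$. Its displacement is $\Delta_I=x_{t'}-x_t$, and its hull is $U_I=\operatorname{conv}\{x_t,\dots,x_{t'}\}$.

**Theorem 3.1** (uniform chain rule). *Let Assumption 1.1 hold and put $p=d(d+3)/2$. There is a constant $C$ with the following property. Let $x_a,\dots,x_b$ be any finite sequence, of length $\ell=\sum_t\|x_{t+1}-x_t\|$. Let $G\ge G(B(x_a,2\ell))$ and $\lambda\in(0,1]$. Then the steps can be partitioned into at most $C\lambda^{-p}$ blocks such that*

$$\sum_{I:\,|I|\ge2}\operatorname{osc}(U_I;\Delta_I)\le C\lambda G\ell.$$

The number of blocks does not depend on the number of points, their location or their scale. By (3), every gradient of $f_j$ seen in a block predicts the change of $f_j$ across that block, up to the stated total error. So the average gradient predicts it too. When $v_t$ is nearly constant, the displacement is close to a preconditioned step along this average gradient, and descent follows.

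Table 1 summarizes the outcome.

| Setting | $\beta_2$ close to 1 | $\beta_2$ too small |
|---|---|---|
| tame | small region (Thm. 4.2) | can diverge, even with full batches |
| tame, strong growth | critical set (Cor. 4.1) | can diverge, even with full batches |

*Table 1: The middle column concerns bounded runs with $\epsilon>0$ and $\eta_t\to0$. The right column is Theorem 4.1(a).*

## 4 Convergence Results

### 4.1 Full-Batch Version

On (1), the algorithm uses the subgradient $3e_i-\mathbf 1+\phi\mathbf 1$, where $i$ is any maximizing index and $\phi\in\partial\varphi(S(x))$. For both choices of $\varphi$ below, $f$ is convex and coercive, and its only critical point is $0$.

**Theorem 4.1** (full-batch phase transition). *Run full-batch RMSprop on (1) from any $x_1$ and $v_0$, with $0\le\epsilon\le1$.*

*(a) If $\varphi(S)=\mu|S|$ with $\mu>0$ and $1-\beta_2\ge300\mu$, then $f(x_t)\to\infty$.*

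*(b) For the same function there is $\beta_2^*(\mu)<1$ such that $x_t\to0$ whenever $\beta_2\ge\beta_2^*(\mu)$, $\epsilon>0$, $\eta_t\to0$, and $\eta_1$ is small enough in terms of $\mu,\beta_2,\epsilon,x_1,v_0$.*

*(c) If $\varphi(S)=S^2/2$, then $\limsup_t|S(x_t)|\ge(1-\beta_2)/300$ for every $\beta_2\in(0,1)$.*

For smooth full-batch problems, $\beta_2$ can be chosen independently of the problem (Shi et al., 2021, Theorem 4.1). Parts (a) and (b) show that kinks make it problem-dependent. Part (c) shows that on one fixed convex function, no constant $\beta_2$ gives exact convergence. A general theorem can therefore only promise a region.

### 4.2 Stochastic Versions

Assumption 1.1 is in force, except in Proposition 4.1. We set

$$\rho=C_*(1-\beta_2)^{\theta},\qquad\theta=\frac1{8(d^2+3d+4)}, \tag{4}$$

where $C_*$ depends only on the pairs $(f_j,D_j)$ and is fixed in Appendix C.

**Theorem 4.2** (large-$\beta_2$ Adam converges to a region). *Let $\epsilon>0$ and $\eta_t\to0$, let the order be shuffled, and suppose that the iterates stay in a compact set $K$.*

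*(a) Some accumulation point of $(x_t)$ lies in $Z_\rho$, and every accumulation value of $f(x_t)$ lies in $f(Z_\rho\cap K)$.*

*(b) For every $\delta>0$ there is $\beta_2^*<1$, depending only on the problem, $K$ and $\delta$, such that $\beta_2\ge\beta_2^*$ implies*

$$\limsup_t\operatorname{dist}(x_t,Z_0)\le\delta\quad\text{and}\quad\limsup_t|f(x_t)-c|\le\delta\ \text{ for some }c\in f(Z_0).$$

*If instead the $j_t$ are independent and uniform, and $\eta_t\log t\to0$, then (a) and (b) hold almost surely on the event that the iterates stay in $K$.*

We say that *strong growth* holds on $K$ with constant $\kappa$ if

$$G(x)\le\kappa\,s(x)\qquad\text{for all }x\in K\setminus Z_0. \tag{5}$$

**Corollary 4.1** (exact convergence). *In the setting of Theorem 4.2, suppose that (5) holds and $\rho\kappa<1$. Then $f(x_t)$ converges and $\operatorname{dist}(x_t,Z_0)\to0$.*

**Remark 1.** Condition (5) holds in each of the following cases.

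- The $f_j$ are smooth, $D_j=\{\nabla f_j\}$, and the usual strong growth condition holds.
- The $f_j$ are piecewise linear with finitely many pieces and $D_j=\partial f_j$. Then $s$ and $G$ take finitely many values, so (5) holds on all of $\mathbb R^d$. Neither convexity nor interpolation is needed.
- We have $f_j=r_j^2/2$ and $D_j=r_jJ_j$, where $J_j$ is a conservative field for the residual $r_j$, and the generalized Jacobian is nondegenerate on $K$. By this we mean that for some $\sigma>0$, $\|\sum_jc_ja_j\|\ge\sigma\|c\|$ for all $c\in\mathbb R^n$, $x\in K$ and $a_j\in\operatorname{conv}J_j(x)$. Then $s(x)\ge\sigma\|r(x)\|$ and $G(x)=O(\|r(x)\|)$, and the corollary gives $f(x_t)\to0$.

**Remark 2.** The thresholds do not depend on $\epsilon$, so the results do not rely on $\epsilon$ dominating $\sqrt{v_t}$. Moreover, $C_*$ is uniform over a definable family of problems: one adds the parameters of the family to those in Lemma A.1. For a fixed tame architecture and a fixed number and size of batches, $C_*$ is therefore independent of the data.

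For coercive problems, such as networks with a nonnegative loss and $\ell_2$ regularization, boundedness can be proved.

**Theorem 4.3** (boundedness). *Let $f$ be coercive, $\epsilon>0$, and the order shuffled. Let $c>f(x_1)$ satisfy $c\notin f(Z_\rho)$. There is $\bar\eta>0$ such that $\eta_1\le\bar\eta$ implies $f(x_t)<c$ for all $t$. For all but finitely many $c$, the condition $c\notin f(Z_\rho)$ holds once $\beta_2$ is close enough to $1$.*

Here $\bar\eta$ may depend on the problem, $c$, the initialization, $\beta_2$ and $\epsilon$. The next result also covers $\epsilon=0$, at the price of bounding only the best iterate.

**Theorem 4.4** (best iterate, any $\epsilon\ge0$). *Let $f$ be bounded below and the order shuffled. Put $R=6\sqrt{d/(1-\beta_2)}\,\lceil(1-\beta_2)^{-2}\rceil$ and $B_t=B(x_t,R\eta_t)$. Suppose that $G>0$ satisfies $G(B_t)\le G$ for all $t$ and $\|v_0\|_\infty\le G^2$. Then $\liminf_ts(B_t)\le\rho G$. For $\eta_t=\eta_1/\sqrt t$,*

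$$\min_{T/2\le t\le T}s(B_t)\le\mathcal O(T^{-1/4})+\rho G.$$

Finally, the chain rule (2), on which the differential inclusion method rests, is not enough by itself.

**Proposition 4.1** (tameness is needed). *Fix $\epsilon\in[0,1]$. There is a Lipschitz function $f:\mathbb R^3\to\mathbb R$, bounded below and with conservative Clarke subdifferential, with the following property. For a sequence of values $\beta_2\to1$, some run of full-batch RMSprop with $\eta_t\asymp t^{-1/2}$ has $f(x_t)\to\infty$ and $s(B(x_t,1))\ge1$ for all large $t$.*

## 5 Conclusion

The threshold on $\beta_2$ survives the loss of smoothness on tame problems. With $\epsilon>0$ and diminishing steps, a large constant $\beta_2$ brings bounded runs near the critical set, and onto it under strong growth. Unlike in the smooth case, the threshold is present even with full batches.

Several questions remain open. Our constant $C_*$ is not explicit, so we do not certify a value such as $0.999$ for a given network. The exponent $\theta$ is probably far from sharp, since our example only exhibits an error of order $1-\beta_2$. We also do not know whether the last-iterate statements hold for $\epsilon=0$.

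## Appendix A: Proof of Theorem 3.1

In Appendices A–C, the letter $C$ denotes constants that depend only on the pairs $(f_j,D_j)$. We use the following standard facts (van den Dries, 1998, Chapters 1, 3, 6 and 7).

- **(O1)** Sets described by first-order formulas in definable data are definable.
- **(O2)** A definable family of nonempty sets has a definable selection.
- **(O3)** Let $\psi(\pi,\tau)$ be a definable real function of a parameter $\pi$ and a real variable $\tau$. There is an $M$, independent of $\pi$, such that the domain of $\psi(\pi,\cdot)$ splits into at most $M$ points and open intervals, and $\psi(\pi,\cdot)$ is $C^1$ and monotone on each interval. In particular, $\int|\partial_\tau\psi|\,d\tau\le2M\sup_\tau|\psi|$.
- **(O4)** A definable set is a finite union of connected $C^1$ submanifolds.

Call a set $U$ *$(k,\delta)$-flat* if $\operatorname{osc}(U;w)\le\delta\|w\|$ for all $w$ in some $k$-dimensional subspace. The next lemma says that passing to a smaller scale gains a flat direction, except on a thin set.

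**Lemma A.1.** *There is an integer $M$ with the following property. Let $0<r\le L$, $B=B(c,2L)$, $G\ge G(B)$ and $\delta,\delta'>0$. Suppose that $\operatorname{osc}(B;w)\le\delta\|w\|$ on a subspace $V$ of dimension $k<d$. Put*

$$\mathcal N=\{y\in B(c,L):B(y,r)\text{ is not }(k+1,\delta')\text{-flat}\}.$$

*Then for every unit vector $e\perp V$, the set $Y=\{\langle e,y\rangle:y\in\mathcal N\}$ is a disjoint union of at most $M$ points and intervals, of total length at most $M(\delta L+Gr)/\delta'$.*

*Proof.* By (O1), $\mathcal N$ and $Y$ are definable families in the parameters $(c,L,r,\delta',e)$. We make all choices below definably in these parameters, so the constants from (O3) are uniform. In particular, $Y$ has boundedly many pieces.

By (O2), choose $y(\tau)\in\mathcal N$ with $\langle e,y(\tau)\rangle=\tau$ for $\tau\in Y$. Applying (O3) to the coordinates of $y-c$ shows that $y$ is $C^1$ outside a finite set and that

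$$\int_Y\|\dot y\|\,d\tau\le CL. \tag{6}$$

Since $\langle e,\dot y\rangle=1$, the space $V+\mathbb R\dot y$ has dimension $k+1$, and $\|\dot y\|\ge1$. A vector in this space can be written as $w=w'+\langle e,w\rangle\dot y$, with $w'\in V$ and $\|w'\|\le2\|\dot y\|\|w\|$. Since $B(y,r)\subset B$,

$$\operatorname{osc}(B(y,r);w)\le\big(2\delta\|\dot y\|+\operatorname{osc}(B(y,r);\dot y)\big)\|w\|.$$

Because $y\in\mathcal N$, it follows that

$$\delta'\le2\delta\|\dot y\|+\operatorname{osc}(B(y,r);\dot y). \tag{7}$$

It remains to integrate the last term. Fix $j$. The graph of $D_j$ over $B(y(\tau),r)$ is compact. By (O2), choose $z^\pm(\tau)\in B(y(\tau),r)$ and $g^\pm(\tau)\in D_j(z^\pm(\tau))$ that maximize and minimize $\langle g,\dot y(\tau)\rangle$ over this graph. The curves $z^\pm$ are $C^1$ outside a finite set, so (2) gives, almost everywhere,

$$\langle g^+-g^-,\dot y\rangle=\tfrac d{d\tau}\big[f_j(z^+)-f_j(z^-)\big]-\big\langle g^+,\tfrac d{d\tau}(z^+-y)\big\rangle+\big\langle g^-,\tfrac d{d\tau}(z^--y)\big\rangle.$$

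We have $|f_j(z^+)-f_j(z^-)|\le2Gr$, $\|z^\pm-y\|\le r$ and $\|g^\pm\|\le G$. By (O3), the integral of the right side is at most $CGr$. Summing over $j$ gives $\int_Y\operatorname{osc}(B(y,r);\dot y)\,d\tau\le CGr$. Now integrate (7) over $Y$ and use (6). ∎

*Proof of Theorem 3.1.* We may assume $G,\ell>0$. After changing $C$, we may also assume $\lambda\le1/2$. Define

$$\delta_k=\lambda^{d+1-k}\quad(0\le k\le d),\qquad L_0=\ell,\qquad L_{k+1}=\delta_kL_k.$$

Then $L_d=\lambda^p\ell$. Say that a run $x_t,\dots,x_{t'}$ has *type $k$* if its length is at most $L_k$ and $B(x_t,2L_k)$ is $(k,G\delta_k)$-flat. The whole sequence has type $0$, and we subdivide it recursively. All balls used below lie in $B(x_a,2\ell)$.

Consider a run of type $k<d$, with ball $B=B(x_t,2L_k)$ and flat subspace $V$. Apply Lemma A.1 with $L=L_k$, $r=2L_{k+1}$, $\delta=G\delta_k$ and $\delta'=G\delta_{k+1}$. For each $e$ in an orthonormal basis of $V^\perp$, the projection $Y$ has at most $M$ pieces, of total length at most $3M\lambda L_k$.

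Divide $\mathcal N$ into at most $M^d$ classes, according to which pieces contain the projections of a point. If $y$ and $y'$ belong to the same class, splitting $y-y'$ along $V$ and $V^\perp$ gives

$$\operatorname{osc}(B;y-y')\le2G\delta_kL_k+6\sqrt d\,MG\lambda L_k\le C\lambda GL_k. \tag{8}$$

Scan the run from $i=t$ until $t'$ is reached, as follows.

- If $x_i\in\mathcal N$, let $i'\le t'$ be the last index for which $x_{i'}$ is in the same class. Make $x_i,\dots,x_{i'}$ a final block. Its hull lies in $B$, so (8) bounds its contribution.
- If $x_i\notin\mathcal N$, let $i'\le t'$ be the last index for which $x_i,\dots,x_{i'}$ has length at most $L_{k+1}$. This run has type $k+1$.

In either case, if $i'<t'$, make the step from $i'$ to $i'+1$ a single-step block and continue from $i'+1$. Discard runs with no steps.

The first case occurs at most once for each class. The second occurs at most $L_k/L_{k+1}+1\le2L_k/L_{k+1}$ times, because each occurrence except the last, together with its following step, covers length greater than $L_{k+1}$. So the recursion creates at most $2^k\ell/L_k$ runs of type $k$.

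Make each run of type $d$ a final block. Its contribution is at most $G\delta_dL_d=\lambda GL_d$. The total contribution of all final blocks is at most

$$\sum_{k=0}^d2^k\frac{\ell}{L_k}\,C\lambda GL_k\le C\lambda G\ell.$$

The number of blocks, including the single steps, is at most $C\ell/L_d=C\lambda^{-p}$. ∎

## Appendix B: The descent inequality

Put

$$\alpha=\frac1{1-\beta_2},\qquad A=\frac{\beta_1}{1-\beta_1},\qquad H=\lceil\alpha^2\rceil,\qquad\lambda=\alpha^{-1/(8(p+2))}=(1-\beta_2)^{2\theta}.$$

Thus $R=6\sqrt{d\alpha}\,H$ and $\lambda^{p+2}=\alpha^{-1/8}$. We will use the identity

$$g_t=m_t+A(m_t-m_{t-1}). \tag{9}$$

Component-wise, $|g_t|\le\sqrt{\alpha v_t}$ and $\beta_1\sqrt{v_{t-1}}\le\sqrt{\beta_1v_t}$. Since $2\sqrt{\beta_1}+1-\beta_1\le2$, induction gives

$$|m_t|\le2\sqrt{\alpha v_t},\qquad\|x_{t+1}-x_t\|\le2\sqrt{d\alpha}\,\eta_t. \tag{10}$$

Let $N=\lceil\alpha^{3/4}\rceil$ if $A\le\sqrt\alpha$, and $N=\lceil\alpha^{1/4}\rceil$ otherwise. Cut the *window* $W=\{a,\dots,a+H-1\}$ into consecutive *segments* $J$ of $N$ steps, the last one possibly shorter. There are at most $2H/N$ segments. Let $n_j(I)$ count the occurrences of index $j$ in a block $I$, and define

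$$\sigma_J=1+\max_{I\subset J}\max_j\big|n_j(I)-|I|/n\big|,\qquad\omega_a=\frac{\alpha^{1/8}}H\sum_J\sigma_J.$$

We always have $\omega_a\le2\alpha^{1/8}$. For a shuffled order, $\sigma_J\le3$. For independent uniform indices, Doob's inequality gives $\mathbb E\sigma_J\le C\sqrt N$. So there is a constant $C_1$ such that $\omega_a\le C_1$ in the shuffled case and $\mathbb E\omega_a\le C_1$ in the independent case.

**Proposition B.1.** *Let $a_k=a+kH$ and $s_k=s(B(x_{a_k},R\eta_{a_k}))$. Suppose that $G>0$ satisfies $\|m_{a-1}\|_\infty\le G$, $\|v_{a-1}\|_\infty\le G^2$, and $G(B(x_{a_k},R\eta_{a_k}))\le G$ for $0\le k<l$. Put*

$$\Lambda=\sum_{i=1}^d\log\frac2{v_{a-1,i}/G^2+\epsilon^2/(G+\epsilon)^2}.$$

*Then, for any order of the indices,*

$$f(x_{a_l})-f(x_a)\le-\frac H{G+\epsilon}\sum_{k<l}\eta_{a_k}\Big(\frac{s_k^2}{4n}-C_0\lambda(1+\omega_{a_k})G^2\Big)+C_\beta G(1+\Lambda)\eta_a, \tag{11}$$

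$$\|x_{a_l}-x_a\|\le C_0\frac{GH}{G+\epsilon}\sum_{k<l}\eta_{a_k}+C_\beta(1+\Lambda)\eta_a. \tag{12}$$

*Here $C_0$ depends only on the problem, and $C_\beta$ depends only on the problem and $\beta_2$.*

*Proof.* Dividing $f_j,D_j,m_t,\sqrt{v_t}$ and $\epsilon$ by $G$ changes neither the iterates nor the constant in Theorem 3.1. So assume $G=1$. Then $\|m_t\|_\infty\le1$ and $\|v_t\|_\infty\le1$ throughout. Define

$$q_t=\frac{\sqrt{v_t}+\epsilon}{1+\epsilon},\qquad u_t=\frac{m_t}{q_t},\qquad\hat g_t=\frac{g_t}{q_t}.$$

We have $\sqrt{v_t}\le q_t\le1$ and $q_t\ge\sqrt{\beta_2}\,q_{t-1}$. By (10), $\|u_t\|_\infty\le2\sqrt\alpha$.

We first treat one window $W$, starting at $a$. Put $\eta=\eta_a/(1+\epsilon)$ and $Q=H+\sum_{t\in W}\|\hat g_t\|^2$. A bar denotes the average over the indicated set of steps.

**Step 1: the size of the updates.** With $b=\sqrt{\beta_1}$, we have $|u_t|\le b|u_{t-1}|+2(1-b)|\hat g_t|$ component-wise. By convexity,

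$$\|u_t\|^2\le b\|u_{t-1}\|^2+4(1-b)\|\hat g_t\|^2.$$

Sum over $W$ and use $\|u_{a-1}\|^2/(1-b)\le8d\alpha^2\le8dH$. This gives

$$\sum_{t=a-1}^{a+H-1}\big(\|u_t\|+\|u_t\|^2\big)\le CQ. \tag{13}$$

In particular, the path has length at most $C\eta Q$ in this window.

**Step 2: the chain rule.** Apply Theorem 3.1 to each segment. By (10), the balls it requires lie in $B(x_a,R\eta_a)$. Below, $I$ ranges over the resulting blocks.

For any numbers $c_J>0$, we have $|I|\min\{1,c_J/|I|\}^2\le c_J$. Cauchy–Schwarz and (13) therefore give

$$\sum_J\sum_{I\subset J}\min\Big\{1,\frac{c_J}{|I|}\Big\}\sum_{t\in I}\|u_t\|\le C\Big(\lambda^{-p}Q\sum_Jc_J\Big)^{1/2}\le C\lambda\Big(Q+\alpha^{1/8}\sum_Jc_J\Big). \tag{14}$$

Let $I\subset J$, and write $\Delta_If_j$ for the change of $f_j$ across $I$. Average (3) over $t\in I$, with $j=j_t$ and $g=g_t$, and multiply by $n$:

$$\Big|\sum_j\frac{n\,n_j(I)}{|I|}\Delta_If_j-n\langle\bar g_I,\Delta_I\rangle\Big|\le n\operatorname{osc}(U_I;\Delta_I).$$

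Each weight $n\,n_j(I)/|I|$ differs from $1$ by at most $n\min\{1,\sigma_J/|I|\}$. Also $|\Delta_If_j|\le\|\Delta_I\|\le\eta\sum_{t\in I}\|u_t\|$. For a single-step block, the oscillation is at most $2\|\Delta_I\|$ and the minimum equals $1$. Hence

$$\Delta_If\le n\langle\bar g_I,\Delta_I\rangle+n\mathbf 1_{|I|\ge2}\operatorname{osc}(U_I;\Delta_I)+C\eta\min\Big\{1,\frac{\sigma_J}{|I|}\Big\}\sum_{t\in I}\|u_t\|.$$

Replacing every $\Delta_I$ in the inner products by $-\eta|I|\bar u_I$ costs at most $C\sqrt\alpha H(\eta_a-\eta_{a+H})$ in total. Sum over the blocks, using Theorem 3.1, (13), and (14) with $c_J=\sigma_J$:

$$f(x_{a+H})-f(x_a)\le-n\eta\sum_I|I|\langle\bar g_I,\bar u_I\rangle+C\lambda\eta(Q+H\omega_a)+C\sqrt\alpha H(\eta_a-\eta_{a+H}). \tag{15}$$

**Step 3: the average update is a descent direction.** We claim that

$$\sum_I|I|\langle\bar g_I,\bar u_I\rangle\ge\frac H2\|\bar m_W\|^2-C\lambda Q. \tag{16}$$

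*Case $A\le\sqrt\alpha$.* By (9), $\|\bar g_I-\bar m_I\|\le C\min\{1,\sqrt\alpha/|I|\}$. Apply (14) with $c_J=\sqrt\alpha$, so that $\sum_Jc_J\le2H\alpha^{-1/4}$. It shows that replacing $\bar g_I$ by $\bar m_I$ in (16) costs at most $C\lambda Q$.

Within a segment, each coordinate of $v_t$ varies by at most $N/\alpha$. So each coordinate of $q_t$ varies by at most $2\alpha^{-1/8}$. Let $q$ be the first value of $q_t$ in $I$. Then

$$\bar m_I=q\bar u_I+e,\qquad\|e\|\le\frac{2\alpha^{-1/8}}{|I|}\sum_{t\in I}\|u_t\|.$$

Since $0<q\le1$,

$$\langle\bar m_I,\bar u_I\rangle\ge\|q\bar u_I\|^2-\|e\|\|\bar u_I\|\ge\frac12\|\bar m_I\|^2-\frac{C\alpha^{-1/8}}{|I|}\sum_{t\in I}\|u_t\|^2.$$

Multiply by $|I|$ and sum. Jensen's inequality, (13) and $\alpha^{-1/8}\le\lambda$ give (16). No uniform lower bound on $q$ was used.

*Case $A>\sqrt\alpha$.* Here $\beta_2>1/2$ and $1-\beta_1\le\alpha^{-1/2}$. Since $\sqrt{v_t}\le\sqrt{v_{t-1}}+|g_t|/\sqrt\alpha$, we have

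$$u_t=\beta_1\frac{q_{t-1}}{q_t}u_{t-1}+(1-\beta_1)\hat g_t,\qquad1-\frac{|\hat g_t|}{\sqrt\alpha}\le\frac{q_{t-1}}{q_t}\le1+\frac2\alpha.$$

Therefore

$$\|u_t-u_{t-1}\|\le C\alpha^{-1/2}\big(\|u_{t-1}\|+\|\hat g_t\|+\|u_{t-1}\|\|\hat g_t\|\big).$$

By (13), the sum of these increments over $W$ is at most $C\alpha^{-1/2}Q$. Blocks have at most $N\le2\alpha^{1/4}$ steps, so $\sum_I\sum_{t\in I}\|u_t-\bar u_I\|\le C\alpha^{-1/4}Q$. Thus the left side of (16) is at least $\sum_{t\in W}\langle g_t,u_t\rangle-C\lambda Q$.

Let $E_t=\langle m_t,u_t\rangle$, so that $E_t\ge\|m_t\|^2$. Use (9), the bound $q_t\ge\beta_2q_{t-1}$, and $A(1-\beta_2)/\beta_2\le1$:

$$\langle g_t,u_t\rangle\ge E_t+\frac A2\Big(E_t-\frac{E_{t-1}}{\beta_2}\Big)\ge\frac{E_t}2+\frac{A+1}2(E_t-E_{t-1}).$$

Sum over $W$. The boundary term satisfies $(A+1)E_{a-1}\le2d\alpha^{3/2}\le C\lambda Q$. Jensen's inequality again gives (16).

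**Step 4: comparison with the slope.** Let $g^{(j)}$ be the average of the $g_t$ with $t\in W$ and $j_t=j$. If there are none, take any element of $D_j(x_a)$. By the definition of the slope, $s_0\le\|\sum_jg^{(j)}\|$.

Put $\nu=H^{-1}\sum_J\sigma_J$, so that $\nu\le\min\{2,\lambda\omega_a\}$. Then $\|\sum_jg^{(j)}-n\bar g_W\|\le n^2\nu$. By (9), $\|\bar g_W-\bar m_W\|\le C/\alpha$. Hence

$$s_0^2\le2n^2\|\bar m_W\|^2+C\lambda(1+\omega_a).$$

Combining this with (15) and (16) gives

$$f(x_{a+H})-f(x_a)\le-\frac{\eta Hs_0^2}{4n}+C\lambda\eta(Q+H\omega_a)+C\sqrt\alpha H(\eta_a-\eta_{a+H}). \tag{17}$$

**Step 5: summing over windows.** Put $w_t=v_t+\epsilon^2/(1+\epsilon)^2$. Then $0<w_t\le2$ and $q_t^2\ge w_t/2$. Component-wise,

$$\frac{g_t^2}{w_t}\le\alpha\Big(1-\beta_2\frac{w_{t-1}}{w_t}\Big)\le1+\alpha\beta_2\log\frac{w_t}{w_{t-1}}.$$

Let $\Lambda_k=\sum_i\log(2/w_{a_k-1,i})\ge0$, so that $\Lambda_0=\Lambda$. The value $Q_k$ of $Q$ in the $k$-th window satisfies

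$$Q_k\le(1+2d)H+2\alpha\beta_2(\Lambda_k-\Lambda_{k+1}).$$

Since the step sizes are nonincreasing, summation by parts gives

$$\sum_{k<l}\eta_{a_k}Q_k\le(1+2d)H\sum_{k<l}\eta_{a_k}+2\alpha\eta_a\Lambda.$$

Now sum (17), and the length bound from Step 1, over the windows. Undoing the scaling yields (11) and (12). ∎

## Appendix C: Proofs for Section 4.2

We fix $C_*$ in (4) by setting

$$\rho^2=512\,nC_0(1+2C_1)\lambda. \tag{18}$$

*Proof of Theorem 4.4.* Apply (11) with $a=1$ to all windows with $a_k\le T$. Since $\omega_{a_k}\le C_1$ and $f$ is bounded below,

$$\sum_{a_k\le T}H\eta_{a_k}s_k^2\le\mathcal O(1)+\frac{\rho^2G^2}8\sum_{a_k\le T}H\eta_{a_k}.$$

The sum on the right diverges as $T\to\infty$, which proves the first claim. For $\eta_t=\eta_1/\sqrt t$, that sum is at most $\eta_1(H+2\sqrt T)$. When $T\ge4H$, its part with $a_k\ge T/2$ is at least $\eta_1\sqrt T/4$. This proves the second claim. ∎

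From now on $\epsilon>0$. To treat both sampling schemes together, define

$$\Omega_a=\sup_{l\ge0}\sum_{k<l}\eta_{a+kH}(\omega_{a+kH}-2C_1),\qquad\xi_t=\eta_t+\sup_{a\ge t}\Omega_a.$$

For a shuffled order, $\xi_t=\eta_t$.

For independent indices, the variables $\omega_{a+kH}$, $k\ge0$, are independent and bounded by $\bar\omega=2\alpha^{1/8}$. Since $e^y\le1+2y$ on $[0,1]$, the process

$$\exp\Big(\frac1{\bar\omega\eta_a}\sum_{k<l}\eta_{a+kH}(\omega_{a+kH}-2C_1)\Big),\qquad l\ge0,$$

is a supermartingale. Hence $\mathbb P(\Omega_a>y)\le e^{-y/(\bar\omega\eta_a)}$ for $y>0$. If $\eta_t\log t\to0$, the Borel–Cantelli lemma gives $\xi_t\to0$ almost surely. The remaining arguments are deterministic.

**Lemma C.1** (escape). *Suppose that $B=B(\bar x,3r)$ satisfies $s(B)>\rho G(B)/4$, and let $G_0,\zeta>0$. There is $\bar\eta>0$ with the following property. Suppose that $x_t\in B(\bar x,r)$, $\xi_t\le\bar\eta$, $\|m_{t-1}\|_\infty\le G_0$ and $\|v_{t-1}\|_\infty\le G_0^2$. Then the iterates leave $B(\bar x,2r)$ at some first time $b>t$, and*

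$$\max_{t\le t'\le b}f(x_{t'})\le f(x_t)+\zeta,\qquad f(x_b)\le f(x_t)-\frac{r\,s(B)^2}{32nC_0G(B)}.$$

*Every $\bar x\notin Z_\rho$ is the center of such a ball.*

*Proof.* The last assertion follows from $s(B(\bar x,r))\to s(\bar x)$ and $G(B(\bar x,r))\to G(\bar x)$ as $r\downarrow0$.

For the rest, note that $G(B)>0$. Put $G=2G(B)$, and choose $T_0$ with $\beta_2^{T_0/2}G_0\le G(B)$. The constants in $O(\bar\eta)$ below may depend on the problem, $B$, $G_0$, $\beta_2$ and $\epsilon$.

Take $\bar\eta$ so small that $R\bar\eta\le r$ and, by (10), the exit time $b\le\infty$ exceeds $a=t+T_0$. Then $\|m_{a-1}\|_\infty\le G$ and $\|v_{a-1}\|_\infty\le G^2$. Proposition B.1 applies whenever $a_l\le b$, with

$$s_k\ge s(B),\qquad\Lambda\le d\log\big(2(1+G/\epsilon)^2\big).$$

By (18), $C_0\lambda(1+2C_1)G^2\le s(B)^2/(8n)$. With $\Theta_l=\frac{GH}{G+\epsilon}\sum_{k<l}\eta_{a_k}$, we obtain

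$$f(x_{a_l})-f(x_t)\le-\frac{s(B)^2}{16nG(B)}\Theta_l+O(\bar\eta),\qquad\|x_{a_l}-x_t\|\le C_0\Theta_l+O(\bar\eta).$$

Since $\Theta_l\to\infty$ and $f$ is bounded on $B$, the time $b$ is finite. Every iterate from time $t$ to time $b$ lies within $O(\bar\eta)$ of $x_t$ or of some $x_{a_l}$ with $a_l\le b$. As $f$ is Lipschitz on $B$, the first bound follows for small $\bar\eta$.

Finally, $\|x_b-x_t\|>r$. So the last $l$ with $a_l\le b$ has $\Theta_l\ge r/C_0-O(\bar\eta)$, which gives the second bound for small $\bar\eta$. ∎

**Lemma C.2** (barrier). *Let $K$ be compact and $c\notin f(Z_\rho\cap K)$. For every sufficiently small $h>0$ there is $\bar\eta>0$ such that the following hold whenever $x_1,\dots,x_t\in K$ and $\xi_t\le\bar\eta$.*

*(i) If $|f(x_t)-c|\le h$, then $f(x_b)\le c-h$ for some $b>t$.*

*(ii) If $f(x_t)\le c-h$, then $f(x_{t'})\le c-h/2$ for all $t'\ge t$, up to and including the first exit from $K$, if there is one.*

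*Proof.* Cover $K\cap\{f=c\}$ by the interiors of finitely many balls $B(\bar x,r)$ from Lemma C.1. For small $h$, these balls also cover $K\cap\{|f-c|\le h\}$, and each guarantees a decrease of at least $2h$.

Apply Lemma C.1 with $\zeta=h/4$ and $G_0=1+G(K)+\|v_0\|_\infty^{1/2}$. Shrink $\bar\eta$ so that a step starting in $K$ changes $f$ by at most $h/4$. Then (i) is immediate.

For (ii), whenever $f$ rises above $c-h$, its first value there is at most $c-3h/4$. By Lemma C.1, it then stays at most $c-h/2$ until it is again at most $c-h$. Repeating this argument proves (ii). ∎

We also need the known fact that $f(Z_0)$ is finite (Bolte & Pauwels, 2021). Indeed, $Z_0$ is definable, and (2) shows that $f$ is constant along every $C^1$ curve in $Z_0$. Finiteness follows from (O4).

*Proof of Theorem 4.2.* We have $\xi_t\to0$.

(a) Let $\bar x$ be an accumulation point with $f(\bar x)=\liminf_tf(x_t)$. If $\bar x\notin Z_\rho$, Lemma C.1 produces a smaller accumulation value, which is impossible.

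Next, suppose that some $c\notin f(Z_\rho\cap K)$ is an accumulation value. Parts (i) and (ii) of Lemma C.2 give $f(x_t)\le c-h/2$ for all large $t$. This is a contradiction.

(b) Let $K_\delta=\{x\in K:\operatorname{dist}(x,Z_0)\ge\delta\}$. By compactness, there are $r,s_*,G_*>0$ such that $s(B(x,3r))\ge s_*$ and $G(B(x,3r))\le G_*$ for all $x\in K_\delta$. If $\rho<4s_*/G_*$, Lemma C.1 applies at every point of $K_\delta$, with a decrease of at least

$$\gamma=\frac{rs_*^2}{32nC_0G_*}.$$

This number does not depend on the hyper-parameters.

Choose $\delta'>0$ smaller than $\delta$, smaller than $\gamma/3$, and smaller than one third of every gap between distinct critical values. The compact sets $Z_\rho\cap K$ decrease to $Z_0\cap K$. So for small $\rho$, every element of $f(Z_\rho\cap K)$ is within $\delta'$ of a critical value. These two restrictions on $\rho$ define $\beta_2^*$.

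Since $f(x_{t+1})-f(x_t)\to0$, the accumulation values form an interval. By (a), this interval lies within $\delta'$ of a single critical value. An accumulation point in $K_\delta$ would, by Lemma C.1, give two accumulation values at least $\gamma>2\delta'$ apart. Hence there is no such point. ∎

*Proof of Corollary 4.1.* By (5) and $\rho\kappa<1$, we have $Z_\rho\cap K=Z_0\cap K$. By Theorem 4.2(a), the interval of accumulation values lies in a finite set, so $f(x_t)$ converges. Lemma C.1 then excludes accumulation points outside $Z_0$. ∎

*Proof of Theorem 4.3.* Apply Lemma C.2(ii) with $K=\{f\le c\}$, $t=1$ and $h\le c-f(x_1)$. A first iterate outside $K$ would satisfy $f\le c-h/2$, which is impossible. So $f(x_t)\le c-h/2$ for all $t$.

If $c$ is not one of the finitely many critical values, the compact set $\{f=c\}$ is disjoint from $Z_0$. It is then disjoint from $Z_\rho$ for all small $\rho$. ∎

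## Appendix D: The examples

**Lemma D.1.** *Run full-batch RMSprop on (1) with $\epsilon\le1$, and let $\phi_t\in\partial\varphi(S(x_t))$ be the value used at step $t$. If $\limsup_t|\phi_t|\le\mu_0:=(1-\beta_2)/300$, then $S(x_t)\to+\infty$.*

*Proof.* Write $g_t=g_t^0+\phi_t\mathbf 1$, where $g_t^0$ is a permutation of $(2,-1,-1)$. Define

$$v_t^0=\beta_2v_{t-1}^0+(1-\beta_2)(g_t^0)^2,\qquad v_0^0=(2,2,2).$$

The coordinates of $v_t^0$ lie in $[1,4]$ and sum to $6$. Put $\Gamma=\beta_2/(1-\beta_2)$. Both $2$ and $-1$ solve $g=g^2-2$, so

$$g_t^0=y_t+z_t,\qquad\text{where }y_t=v_t^0-2\cdot\mathbf 1,\quad z_t=\Gamma(v_t^0-v_{t-1}^0).$$

In particular, $\|y_t\|^2+\|z_t\|^2\ge\|g_t^0\|^2/2=3$.

Let $k(v)=1/(\sqrt v+\epsilon)$. Then $k'\le-1/36$ on $[1,4]$. Since the coordinates of $y_t$ sum to zero,

$$\sum_iy_{t,i}k(v_{t,i}^0)=\sum_iy_{t,i}\big(k(v_{t,i}^0)-k(2)\big)\le-\frac{\|y_t\|^2}{36}.$$

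Let $\Psi_t=\Gamma\sum_i\int_1^{v_{t,i}^0}k(v)\,dv$, which is a bounded sequence. Strong concavity of the primitive of $k$ gives

$$\sum_iz_{t,i}k(v_{t,i}^0)\le\Psi_t-\Psi_{t-1}-\frac{\|z_t\|^2}{72\Gamma}.$$

Add the two bounds and use $1/\Gamma\ge1-\beta_2$:

$$\sum_ig_{t,i}^0k(v_{t,i}^0)\le\Psi_t-\Psi_{t-1}-\frac{1-\beta_2}{24}. \tag{19}$$

By Minkowski's inequality, $\limsup_t\|\sqrt{v_t}-\sqrt{v_t^0}\|_\infty\le\mu_0$. Since $\sqrt{v_t^0}\ge1$ and $|g_t^0|\le2$, it follows that

$$\limsup_t\big|g_{t,i}k(v_{t,i})-g_{t,i}^0k(v_{t,i}^0)\big|\le\frac{3\mu_0}{1-\mu_0}.$$

For large $t$, the three errors therefore total at most $10\mu_0=(1-\beta_2)/30$. By (19),

$$S(x_{t+1})-S(x_t)\ge\eta_t\frac{1-\beta_2}{120}-\eta_t(\Psi_t-\Psi_{t-1}).$$

The partial sums of the last term are bounded, by summation by parts. Since $\sum_t\eta_t=\infty$, the lemma follows. ∎

*Proof of Theorem 4.1.* Part (a) follows from Lemma D.1 and $f\ge\mu|S|$.

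For (b), $f$ is piecewise linear, so (5) holds on $\mathbb R^3$ for $D=\partial f$ with some $\kappa(\mu)$. When $\rho\kappa(\mu)<1$, we have $Z_\rho=Z_0=\{0\}$. Theorem 4.3 gives boundedness for small $\eta_1$, and Corollary 4.1 gives $x_t\to0$.

For (c), we have $\phi_t=S(x_t)$. If the claim failed, Lemma D.1 would give $S(x_t)\to\infty$, a contradiction. ∎

*Proof of Proposition 4.1.* We construct the runs first and then fit a function to them, in the spirit of Ríos-Zertuche (2022). Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$.

Fix $\beta_2$. Let $g_t$ cycle through the three permutations of $(4,-1,-1)$, holding each for $L$ steps. Choose $v_0$ so that $v_t$ is periodic, and put $u_t=g_t/(\sqrt{v_t}+\epsilon)$. By symmetry, the three coordinates of $u_t$ have the same mean over a period. As $L\to\infty$, this mean tends to

$$\frac13\Big(\frac4{4+\epsilon}-\frac2{1+\epsilon}\Big)<0.$$

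Fix $L$ so that the mean is negative, and define $x_{t+1}=x_t-\eta_tu_t$ with $\eta_t\in(\eta/\sqrt{t+1},\eta/\sqrt t)$. Summation by parts shows that $y_t=\Pi x_t$ converges and stays within $O(\eta)$ of $y_1$. It also shows that $S(x_t)\to\infty$, and that $S(x_t)>0$ for all $t$ if $S(x_1)$ is large.

Since $\Pi u_t\ne0$, we can choose the $\eta_t$ successively so that the points $y_t$ are distinct. After discarding finitely many initial steps, none of them equals their limit.

Do this for every $\beta_2=1-1/l$ with $l\ge2$. Choose $y_1$ and $\eta$ so that the sequences lie in the interiors of disjoint closed discs that shrink to the origin. Inside these discs, surround the points $y_t$ by pairwise disjoint closed discs of radii $r_t$. Let $\chi$ be a smooth cutoff supported in the unit disc and equal to $1$ near $0$. Let $\psi$ be the sum, over all runs and all $t$, of the functions

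$$y\mapsto\langle\Pi g_t,y-y_t\rangle\,\chi\big((y-y_t)/r_t\big).$$

The summands are uniformly Lipschitz and have disjoint supports. So $\psi$ is bounded and Lipschitz, and it is smooth outside a countable closed set. An absolutely continuous curve has zero velocity at almost every time it spends in a countable set. Hence $\partial\psi$ satisfies (2).

Define $f(x)=\frac23|S(x)|+\psi(\Pi x)$. This function is Lipschitz and bounded below. Its Clarke subdifferential is contained in a sum of conservative fields, so it is conservative. We have $\nabla f(x_t)=\frac23\mathbf 1+\Pi g_t=g_t$, so the constructed sequences are RMSprop runs on $f$, and $f(x_t)\to\infty$.

Finally, every subgradient on $\{S>0\}$ has inner product $2$ with $\mathbf 1$. Thus $s(B(x_t,1))\ge2/\sqrt3>1$ for all large $t$. ∎
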